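\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\begin{document}

\title{A Cancellation Simplifies the Convergence Proof\\ of Federated Learning with Model Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PruneFL, introduced by Jiang et al., is a federated learning (FL) method in which clients train a masked model and the server revises the mask between rounds. Its convergence theorem was proved by the usual route for non-convex FL, whose main labor is a separate bound on how far the clients drift apart. We give a short, self-contained proof that needs no such bound. The gradient error caused by drift has two orthogonal components: its average over clients, which perturbs the descent, and its centered part, which produces more drift. When both are kept, the centered part appears on the two sides of one inequality and cancels. No recursion has to be solved. The proof gives the full theorem under the original assumptions. In addition, (i) it allows a learning rate that is $2\sqrt{6}$ times larger, and (ii) it reduces the heterogeneity term by a factor of at least six.
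\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning (FL), clients run stochastic gradient descent (SGD) on their own data, and a server periodically averages their models~\cite{mcmahan}. To make this affordable on small devices, Jiang et al.~\cite{prunefl} proposed \emph{PruneFL}, which trains only the parameters selected by an adaptively chosen mask. Their main theoretical result~\cite[Theorem~2]{prunefl} bounds the mean squared norm of the masked gradient. It covers non-convex risks, heterogeneous data, and unequal client weights.

The proof in~\cite{prunefl} takes several pages. Much of it is spent on the \emph{client drift}, the mean squared distance between the local models and their average. This quantity is awkward because it feeds on itself: models that differ have different gradients, which may separate them further. Yet the drift does not occur in the theorem. This leads us to ask: \emph{can the theorem be proved without solving for the drift?}

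We show that it can, with two outcomes.

\textbf{A simpler proof.} We split the local update once, and then look at its average and at its centered part. The average gives the textbook descent inequality. The centered part gives one chain of inequalities, (\ref{eq:cancel}) below, in which the feedback term cancels. Beyond basic properties of conditional expectation, the tools are the quadratic upper bound for smooth functions, the Cauchy--Schwarz inequality, and the Pythagorean identity.

\textbf{A stronger statement.} For $\beta$-smooth risks and $I$ local iterations per round, the same argument covers every learning rate $\eta\le 1/(I\beta)$, where~\cite{prunefl} requires $\eta\le 1/(2\sqrt6\,I\beta)$. No term of the bound increases, and the term due to local updates vanishes when $I=1$.

\section{Related Work}\label{sec:related}

\textbf{Bounds on client drift.} Following the averaged model through a round, as in Stich~\cite{stich}, reduces FL to a perturbed version of the non-convex SGD analysis of Ghadimi and Lan~\cite{ghadimi}. The perturbation is normally bounded by the drift, which is then estimated in one of two ways. The first unrolls a round and obtains an inequality for the drift in terms of itself. That inequality is solved by rearrangement~\cite{yu,khaled,hsgd} or by induction, as recently in~\cite[Lemma~D.10]{morishita}. The proof in~\cite{prunefl} is of this type and extends that of Wang et al.~\cite{hsgd}. The second way derives a recursion from Young's inequality and sums a geometric series~\cite{scaffold,koloskova,qin}. The perturbation itself is singled out in~\cite{perspective}, where it is given its own Lipschitz-type constant by assumption.

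\textbf{Cancellation for identical objectives.} The closest idea known to us is due to Wang and Joshi~\cite{coop}. When all clients have the same objective, they retain a negative multiple of the squared local gradients in the descent inequality and use it to absorb the gradient terms in their drift bound. Their theorem does not cover heterogeneous objectives.

\textbf{Novelty of this work.} Our descent step is the standard one. Unrolling a round and using the orthogonality of the noise are also standard~\cite{coop,yu}, and the variance computation that gives the factor $1-\alpha$ below comes from~\cite{hsgd,prunefl}. All of these are proved again here. The step that we have not seen elsewhere is to keep the gap in Jensen's inequality for the \emph{gradient error}, and to observe that this gap is the very quantity through which the drift feeds back. This makes a cancellation available for heterogeneous objectives.

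\textbf{Roadmap.} Section~\ref{sec:prelim} describes the algorithm. Section~\ref{sec:main} introduces the decomposition and states the theorem. Section~\ref{sec:compare} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Federated learning.} There are $N$ clients, with differentiable risks $F_n:\mathbb{R}^d\to\mathbb{R}$ and weights $p_n>0$ that sum to one. All of them start from a given vector $\vw(0)$. We write
\[
F:=\sum_n p_nF_n,\qquad \alpha:=\sum_n p_n^2,\qquad F_0:=F(\vw(0)),\qquad F^*:=\inf F>-\infty .
\]
Client $n$ enters iteration $k\in\{0,\dots,K-1\}$ with parameter $\vw_n(k)$, and $\vw(k):=\sum_np_n\vw_n(k)$. A new \emph{round} begins at each multiple of $I$. The last round may be incomplete.

\textbf{Model pruning.} The clients share a mask $\vm(k)\in\{0,1\}^d$, which is constant during each round. With $\odot$ denoting the coordinatewise product, let $\vw_n'(k):=\vw_n(k)\odot\vm(k)$ and $\vw'(k):=\vw(k)\odot\vm(k)$. Client $n$ draws a stochastic gradient $\vg_n$ and computes
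\begin{equation}\label{eq:update}
\vw_n(k+1)=\vw_n'(k)-\eta\,\vg_n(\vw_n'(k))\odot\vm(k).
\end{equation}
If $I$ divides $k+1$, every $\vw_n(k+1)$ is then replaced by the average $\vw(k+1)$, and the server may choose a new mask. This choice may depend on the entire past, and it may both remove and restore coordinates. The particular selection rule of~\cite{prunefl} plays no role in the convergence theorem.

\section{Convergence by Cancellation}\label{sec:main}

\subsection{Decomposition of the Update}\label{sec:decomp}

\textbf{Definitions.} For an array $\vu=(\vu_n(k))$ of random vectors, define its average, its centered part, and its mean square by
\[
\bar\vu(k):=\sum_np_n\vu_n(k),\qquad
\tilde\vu_n(k):=\vu_n(k)-\bar\vu(k),\qquad
Q(\vu):=\frac1K\sum_{k=0}^{K-1}\sum_np_n\E\|\vu_n(k)\|^2 .
\]
A sequence without a client index is regarded as an array that is constant in $n$. Since $\sum_np_n\tilde\vu_n(k)=\mathbf{0}$, expanding the square gives the Pythagorean identity
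\begin{equation}\label{eq:pyth}
Q(\vu)=Q(\bar\vu)+Q(\tilde\vu).
\end{equation}

Put $\vx_n(k):=\vw_n'(k)$, so that $\bar\vx(k)=\vw'(k)$. Suppressing $k$, we split the direction in (\ref{eq:update}) as $\vg_n(\vx_n)\odot\vm=\va+\vh_n+\vr_n+\vxi_n$, where
\begin{align*}
\va&:=\nabla F(\bar\vx)\odot\vm &&\text{(masked global gradient)},\\
\vh_n&:=\big(\nabla F_n(\bar\vx)-\nabla F(\bar\vx)\big)\odot\vm &&\text{(heterogeneity)},\\
\vr_n&:=\big(\nabla F_n(\vx_n)-\nabla F_n(\bar\vx)\big)\odot\vm &&\text{(gradient error due to drift)},\\
\vxi_n&:=\big(\vg_n(\vx_n)-\nabla F_n(\vx_n)\big)\odot\vm &&\text{(noise)}.
\end{align*}
Averaging over the clients removes $\vh$, and centering removes $\va$.

\textbf{The two roles of the gradient error.} The averaged model sees only $\bar\vr$, while the drift $\tilde\vx$ sees only $\tilde\vr$. The usual analysis in effect bounds each of $Q(\bar\vr)$ and $Q(\tilde\vr)$ by a multiple of $\beta^2Q(\tilde\vx)$, and must then determine $Q(\tilde\vx)$. By (\ref{eq:pyth}), however, $\beta^2Q(\tilde\vx)$ bounds their \emph{sum}. The extra $Q(\tilde\vr)$ on the left pays for all of the feedback on the right.

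\subsection{Convergence Theorem}

The following conditions are those of~\cite[Assumption~1]{prunefl}. Let $\cF_k$ be the history before the samples of iteration $k$ are drawn; it determines $\vm(k)$ and all $\vw_n(k)$. Our item (c) collects their items (c), (d), (f), and (g), in the conditional form in which fresh independent sampling provides them and in which their proof uses them.

\begin{assumption}\label{as:main}
For all $n$, $k$, $\vw_1$, and $\vw_2$:
\begin{enumerate}
\item[(a)] \textbf{Smoothness}: $\|\nabla F_n(\vw_1)-\nabla F_n(\vw_2)\|\le\beta\|\vw_1-\vw_2\|$.
\item[(b)] \textbf{Lipschitz risk}: $|F(\vw_1)-F(\vw_2)|\le L\|\vw_1-\vw_2\|$.
\item[(c)] \textbf{Sampling}: given $\cF_k$, the $N$ errors $\vg_n(\vw_n'(k))-\nabla F_n(\vw_n'(k))$ are independent, and each has mean zero and mean squared norm at most $\sigma^2$.
\item[(d)] \textbf{Bounded divergence}: $\|\nabla F_n(\vw_1)-\nabla F(\vw_1)\|^2\le\epsilon^2$.
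\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, for every $0<\eta\le\frac1{I\beta}$ and every $K\ge1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\big\|\nabla F(\vw'(k))\odot\vm(k)\big\|^2
\le\frac{2(F_0-F^*)}{\eta K}+\alpha\eta\beta\sigma^2+\eta^2\beta^2C
+\frac{2L}{\eta K}\sum_{k=0}^{K-1}\E\|\vw(k)-\vw'(k)\|,
\end{equation}
where $C:=4(1-\alpha)(I-1)\sigma^2+2I(I-1)\epsilon^2$.
\end{theorem}

Theorem~2 of~\cite{prunefl} is inequality (\ref{eq:main}) for $\eta\le1/(2\sqrt6\,I\beta)$, with the larger constant $4\big((1-\alpha)I\sigma^2+3I^2\epsilon^2\big)$ in place of $C$. It is therefore contained in Theorem~\ref{thm:main}. The linear speedup in $N$ also follows; see the discussion after the proof.

\section{Comparison with Earlier Proofs}\label{sec:compare}

The two standard routes share the descent step and the orthogonality of the noise with our proof. They differ from it in how they bound $Q(\bar\vr)$.

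\textbf{Unrolling a round.} The proof in~\cite{prunefl} first passes from $\bar\vr$ to the drift by Jensen's inequality. After unrolling and separating the noise, it bounds the dispersion of the local gradients by a three-way split, a second use of Jensen's inequality, and a second use of smoothness. (This estimate is a separate result in~\cite[Lemma~2]{yu}.) It then exchanges sums, solves for the drift, bounds the denominator $1-12I^2\eta^2\beta^2$, and substitutes back. We keep the unrolling, one splitting of a square, and the exchange of sums. The dispersion estimate disappears because $\tilde\vr$ is never estimated, and a subtraction replaces the last three steps.

\textbf{One-step recursion.} In the present setting, the other route gives, for $V_k:=\sum_np_n\E\|\tilde\vx_n(k)\|^2$, a recursion such as
\[
V_{k+1}\le\Big(1+\frac1I+2(I+1)\eta^2\beta^2\Big)V_k+2(I+1)\eta^2\epsilon^2+(1-\alpha)\eta^2\sigma^2 .
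\]
This route needs separate bounds on $\bar\vr$ and $\tilde\vr$ in terms of the drift, and Young's inequality with a parameter tuned to $I$. One must then iterate the recursion, sum a geometric series, and estimate an exponential numerically to recover the stated constants. Our proof has none of these steps.

\textbf{Constants.} Table~\ref{tab:constants} shows that the shorter argument also gives better constants than the closest earlier statements.

\begin{table}[h]
\caption{Admissible learning rates and the coefficient of $\eta^2\beta^2$.}
\label{tab:constants}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcl}
\hline
Result & Setting & Largest $\eta I\beta$ & Coefficient\\ \hline\hline
\cite[Theorem~1]{yu}, zero momentum & equal weights, no mask & $1/6$ & $4I\sigma^2+9I^2\epsilon^2$\\
\cite[Corollary~1]{hsgd} & equal weights, no mask & $1/(2\sqrt6)$ & $\frac{80}{3}(1-\alpha)I\sigma^2+40I^2\epsilon^2$\\
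\cite[Theorem~2]{prunefl} & any weights, adaptive mask & $1/(2\sqrt6)$ & $4(1-\alpha)I\sigma^2+12I^2\epsilon^2$\\
Theorem~\ref{thm:main} & any weights, adaptive mask & $1$ & $4(1-\alpha)(I-1)\sigma^2+2I(I-1)\epsilon^2$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have reproved the convergence theorem of PruneFL, with a wider range of learning rates and smaller constants. The separate analysis of client drift can be omitted, because the term that Jensen's inequality discards at the start of the usual proof is enough to cancel the feedback in that analysis.

\appendix[Proof of Theorem~\ref{thm:main}]

We use the notation of Section~\ref{sec:decomp}, in which the left side of (\ref{eq:main}) is $Q(\va)$. The gradients grow at most linearly and the noise is square integrable, so all iterates are square integrable and every expectation below is finite.

\textbf{Sizes of the parts.} Masking does not increase norms, so Assumption~\ref{as:main}(d) and (a) give
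\begin{equation}\label{eq:parts}
Q(\vh)\le\epsilon^2,\qquad Q(\vr)\le\beta^2Q(\tilde\vx).
\end{equation}
Since $\cF_k$ determines $\vm(k)$, Assumption~\ref{as:main}(c) also holds for the masked errors $\vxi_n(k)$. In particular, $\E\langle\vxi_n(k),\vxi_i(t)\rangle=0$ whenever $(n,k)\ne(i,t)$. Thus $\frac1K\E\|\vxi_n(k)\|^2$ enters $Q(\bar\vxi)$ with weight $p_n^2$, and by (\ref{eq:pyth}) it enters $Q(\tilde\vxi)$ with weight $p_n-p_n^2\ge0$. Hence
\begin{equation}\label{eq:noise}
Q(\bar\vxi)\le\alpha\sigma^2,\qquad Q(\tilde\vxi)\le(1-\alpha)\sigma^2 .
\end{equation}

\textbf{The average.} Averaging (\ref{eq:update}) gives $\vw(k+1)=\vw'(k)-\eta(\va+\bar\vr+\bar\vxi)$, with the last three vectors taken at iteration $k$. The vector $\va+\bar\vr$ is determined by $\cF_k$ and vanishes outside the mask, and $\bar\vxi$ has conditional mean zero. The $\beta$-smoothness of $F$, followed by $\eta\beta\le1$, therefore gives
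\begin{align*}
\E F(\vw(k+1))-\E F(\vw'(k))
&\le\E\Big[-\eta\langle\va,\va+\bar\vr\rangle+\frac{\eta^2\beta}{2}\big(\|\va+\bar\vr\|^2+\|\bar\vxi\|^2\big)\Big]\\
&\le\frac\eta2\,\E\Big[-\|\va\|^2+\|\bar\vr\|^2+\eta\beta\|\bar\vxi\|^2\Big].
\end{align*}
Insert $F(\vw'(k))\le F(\vw(k))+L\|\vw(k)-\vw'(k)\|$, sum over $k$, and use (\ref{eq:noise}):
\begin{equation}\label{eq:descent}
Q(\va)\le\frac{2(F_0-F^*)}{\eta K}+\alpha\eta\beta\sigma^2+Q(\bar\vr)+\frac{2L}{\eta K}\sum_{k=0}^{K-1}\E\|\vw(k)-\vw'(k)\|.
\end{equation}

\textbf{The centered part.} Let $(S\vu)_n(k):=\sum_{t=I\lfloor k/I\rfloor}^{k-1}\vu_n(t)$ be the sum over the earlier iterations of the current round. The clients agree at the start of a round. Within the round the mask is fixed, so applying it again changes nothing. Centering and summing (\ref{eq:update}) thus gives
\begin{equation}\label{eq:unroll}
\tilde\vx=-\eta\,(S\tilde\vxi+S\vh+S\tilde\vr).
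\end{equation}
The sum $(S\vu)_n(k)$ has $j=k\bmod I$ terms, so $\|(S\vu)_n(k)\|^2\le j\sum_t\|\vu_n(t)\|^2$ by Cauchy--Schwarz. For $\vu=\tilde\vxi$ the terms are orthogonal in expectation, and the factor $j$ is not needed after taking expectations. A given $t$ occurs at most once for each $j\in\{1,\dots,I-1\}$, so
\begin{equation}\label{eq:sums}
Q(S\vu)\le\frac{I(I-1)}2\,Q(\vu),\qquad Q(S\tilde\vxi)\le(I-1)\,Q(\tilde\vxi).
\end{equation}
Using $\|\vu_1+\vu_2+\vu_3\|^2\le4\|\vu_1\|^2+4\|\vu_2\|^2+2\|\vu_3\|^2$, we obtain
\begin{align}
Q(\bar\vr)+Q(\tilde\vr)
&\le\beta^2Q(\tilde\vx) &&\text{by (\ref{eq:pyth}), (\ref{eq:parts})}\nonumber\\
&\le\eta^2\beta^2\big(4Q(S\tilde\vxi)+4Q(S\vh)+2Q(S\tilde\vr)\big) &&\text{by (\ref{eq:unroll})}\nonumber\\
&\le\eta^2\beta^2C+Q(\tilde\vr) &&\text{by (\ref{eq:sums}), (\ref{eq:parts}), (\ref{eq:noise}), and $\eta I\beta\le1$.}\label{eq:cancel}
\end{align}
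Cancelling $Q(\tilde\vr)$ leaves $Q(\bar\vr)\le\eta^2\beta^2C$, and (\ref{eq:descent}) becomes (\ref{eq:main}). \hfill$\blacksquare$

\medskip
\textbf{Discussion.} Suppose that $p_n=1/N$ and that $\sum_k\E\|\vw(k)-\vw'(k)\|\le R$ for a constant $R$. When $K\ge NI^2\beta^2$, we may take $\eta=\sqrt{N/K}$, and the right side of (\ref{eq:main}) is at most
\[
\frac{2(F_0-F^*)+\beta\sigma^2+2LR}{\sqrt{NK}}+\frac{N\beta^2C}{K}.
\]
This is the linear speedup obtained in~\cite{prunefl} for $K\ge24NI^2\beta^2$.

Such an $R$ exists under the pruning schedule considered there. Assume that $\|\vw(k)\|\le B$, and that the non-zero coordinates removed in iteration $k$ lie among the fraction $\rho_k=\rho_02^{-k/H}$ of non-zero coordinates with the smallest magnitudes, where $H>0$. These carry at most a fraction $\rho_k$ of $\|\vw(k)\|^2$. Hence $\|\vw(k)-\vw'(k)\|\le B\sqrt{\rho_k}$, and $R=B\sqrt{\rho_0}/(1-2^{-1/(2H)})$ suffices. The corresponding estimate in~\cite{prunefl} is written without the square root. A vector with equal coordinates shows that the root is needed, but it affects only the constant in the rate.

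\end{document}
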